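# Asymptotic dynamics and lock-in times of reinforcement learning in finite games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limiting behavior of Bush–Mosteller reinforcement learning with fixed aspirations is known for 2×2 games in which both aspirations lie on the same side of the maximin payoffs and no payoff equals its recipient's aspiration. Keeping only the last assumption, we characterize this behavior for any number of players and actions, with the usual linear reward–penalty rule for more than two actions. We also bound the time needed to reach it. Up to a polynomial factor the bound is $\exp(\frac{\pi^2}{6}\sum_i 1/\gamma_i)$, where $\gamma_i$ is player $i$'s smallest step size, and $\pi^2/6$ is the best constant valid for all finite games. Under a finiteness condition on the expected motion, we find the exact exponential order, as learning slows, of the largest mean time until play locks in. For 2×2 social dilemmas with aspirations between the maximin and the reward for cooperation, an explicit payoff threshold separates polynomial from exponential lock-in times.

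*JEL classification:* C73

*Keywords:* Reinforcement learning; Bush and Mosteller; Learning in games; Slow learning; Large deviations

## 1. Introduction

An agent who learns by reinforcement makes an action more likely when it pays more than she aspires to, and less likely when it pays less. This paper studies where such learning leads in finite games, and how long it takes, in the linear model of Bush and Mosteller (1955) (the BM model).

Cross (1973) and Börgers and Sarin (1997) studied the model with positive stimuli only. Macy and Flache (2002) simulated it with negative stimuli, and Bendor et al. (2001) analyzed related rules with inertia. The closest results to ours are Propositions 2 and 3 of Izquierdo et al. (2007). They concern 2×2 games in which no payoff equals its recipient's aspiration, and the aspirations are either both below or both above the maximin payoffs. The process then converges to a mutually satisfactory outcome if there is one, and is ergodic otherwise. That paper and its sequel (Izquierdo et al., 2008) stress that the wait can be very long when learning is slow. To our knowledge, its order has not been determined.

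We strengthen those two propositions in three ways.

- Proposition 1 covers any number of players and actions, with no maximin condition. It gives an explicit convergence rate whose exponential constant is optimal over all finite games.
- Proposition 2 gives the exact exponential order of the largest mean lock-in time, under a finiteness condition on the limit sets of the expected motion.
- Proposition 3 verifies this condition for 2×2 social dilemmas with aspirations between the maximin and the reward, and locates the threshold between polynomial and exponential times.

Several of our tools have a long history. Norman's (1968, 1972) theory of distance diminishing models provides finitely many ergodic classes and geometric convergence at an unspecified rate. The qualitative part of Proposition 1 identifies those classes. The rate comes from a coupling of the kind used by Harris (1955) and Bressaud et al. (1999), together with an infinite product that already appears in Izquierdo et al. (2007).

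The graph formula in Proposition 2 is of the type introduced by Freidlin and Wentzell (2012). Azizian et al. (2025) obtain such a formula for stochastic gradient descent with nondegenerate noise. Marmet (2013) and Faure and Schreiber (2014) give exponential lower bounds for chains that are absorbed in finite time, and Realpe-Gomez et al. (2011) study fixation times for a different learning rule. In the BM model the noise may be degenerate everywhere, and a completely mixed state never reaches the boundary. We handle both difficulties by comparing the entire futures of two nearby states, through an inequality modeled on the Harnack inequality of Wang (1997).

## 2. The BM model

There are $N$ players. Player $i$ has a finite action set $D_i$ with $|D_i|\ge2$, a payoff function $u_i$ on $D=\prod_iD_i$, an aspiration $A_i$, and a learning rate $l_i\in(0,1)$. **We assume throughout that $u_i(d)\ne A_i$ for all $i$ and $d$.** The stimulus is

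$$s_i(d)=\frac{u_i(d)-A_i}{\max_{d'\in D}|u_i(d')-A_i|}.$$

Player $i$ is *satisfied* at $d$ if $s_i(d)>0$, and *dissatisfied* otherwise.

A state is a mixed-strategy profile $x=(x_i)$. The state space $\Theta$ carries the norm $\|x\|=\sum_{i,a}|x_{i,a}|$. In state $x$, outcome $d$ has probability $\pi_x(d)=\prod_ix_{i,d_i}$, and the *support* of $x$ means the support of $\pi_x$. After outcome $d$ the state becomes $f_d(x)$, where

$$f_d(x)_i=x_i+l_i|s_i(d)|\,(\lambda_i(d)-x_i).\tag{1}$$

Here $\lambda_i(d)$ is the point mass at $d_i$ if $i$ is satisfied, and the uniform distribution on $D_i\setminus\{d_i\}$ otherwise. With two actions, this is exactly the rule of Izquierdo et al. (2007). With more, the redistribution is that of the linear reward–penalty scheme (Narendra and Thathachar, 1989).

The BM process is $P_{n+1}=f_{d^n}(P_n)$, with $d^n$ drawn from $\pi_{P_n}$. We write $\Pr_x$ and $\mathrm E_x$ when $P_0=x$, and put

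$$\gamma_i=l_i\min_d|s_i(d)|,\qquad \gamma=\min_i\gamma_i,\qquad \Gamma=\sum_i\frac1{\gamma_i},\qquad \beta=\min_i\min\Big\{1-l_i,\frac{\gamma_i}{|D_i|}\Big\}.$$

## 3. Attractors of the process

A *self-reinforcing equilibrium* (SRE) is a pure state whose outcome satisfies everybody. General games call for a set-valued concept, similar in spirit to the curb sets of Basu and Weibull (1991).

Call a nonempty product $B=\prod_iB_i\subseteq D$ *closed* if $B_i=D_i$ for every player who is dissatisfied at some outcome of $B$. The face $\Theta_B$ of states with support in $B$ then cannot be left. A *trap* is a minimal closed set.

Nonempty intersections of closed sets are closed, so distinct traps are disjoint. If a player is satisfied throughout a closed set, restricting her to one of her actions in it leaves a closed set. Hence every player in a trap is either *locked* (always satisfied, with a single action) or *free* (sometimes dissatisfied, with all her actions). Traps with one outcome correspond to SREs.

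The *lock-in time* is

$$\tau=\min\{n:\ d^n,d^{n+1},\dots\text{ all lie in one trap}\},$$

and that trap is denoted $B_\infty$. Note that $\tau$ is not a stopping time.

## 4. Asymptotic behavior

The propositions are proved in Appendix A.

**Proposition 1.** *There is a constant $C$, depending only on $N$, such that (i) and (ii) hold for every finite game and every initial state $x$, with*

$$t_*=\beta^{-C}\exp(\pi^2\Gamma/6).$$

(i) *$\mathrm E_x\exp(\tau/t_*)\le2$. The probability $h_B(x)=\Pr_x\{B_\infty=B\}$ is positive if and only if the trap $B$ lies in the smallest closed set containing the support of $x$. Almost surely, $P_n$ converges if and only if $B_\infty$ is a single outcome, and the limit is then the corresponding SRE.*

(ii) *For each trap $B$ there is exactly one stationary distribution $\mu_B$ on $\Theta_B$. For every 1-Lipschitz $\varphi:\Theta\to\mathbb R$ and every $n$,*

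$$\Big|\mathrm E_x\varphi(P_n)-\sum_Bh_B(x)\int\varphi\,d\mu_B\Big|\le\beta^{-C}e^{-n/t_*}.$$

(iii) *The constant $\pi^2/6$ is optimal. For every $c<\pi^2/6$ there is a finite game in which, with $l_i=l$ for all $i$, $\sup_x\mathrm E_x\tau\ge e^{c\Gamma}$ for all small $l$.*

Call an action *safe* if it satisfies its owner whatever the others do. A player has a safe action exactly when her aspiration is below her pure maximin. Such a player cannot be free in a trap, since restricting her to that action would leave a smaller closed set. The description of traps in Section 3 now gives the following.

**Corollary to Proposition 1.**

(i) The process converges almost surely to an SRE from every initial state if and only if all traps are single outcomes. This holds whenever all aspirations are below the maximin payoffs.

(ii) The limit distribution is independent of the initial state if and only if there is exactly one trap.

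(iii) With two players, the traps are the mutually satisfactory outcomes, together with the rows and columns of those safe actions against which the opponent is never satisfied. If there are none of either kind, $D$ is the only trap.

This contains Propositions 2 and 3 of Izquierdo et al. (2007). It also settles the case of aspirations on opposite sides of the maximin, where an SRE can coexist with a trap in which one player fluctuates forever.

With three players, such coexistence is possible even when all aspirations exceed the maximin. Let $D_i=\{1,2\}$, let players 1 and 2 be satisfied exactly when their actions agree, and let player 3 be satisfied only at $(1,1,1)$. Both $\{(1,1,1)\}$ and $\{(2,2)\}\times D_3$ are traps.

## 5. Duration of the transient dynamics

Now fix the game, let $l_i=\omega_il$ with constants $\omega_i>0$, and let $l\to0$. Then $f_d(x)=x+l\,v_d(x)$, with $v_d$ independent of $l$. The ODE of the expected motion is

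$$\dot x=F(x)=\sum_d\pi_x(d)\,v_d(x).\tag{2}$$

A *basic set* is a compact set of states with a common support that is the limit set, under (2), of one of its own points. Critical points and periodic orbits are examples. The support of a basic set is closed, since otherwise (2) would make one of its zero coordinates positive. We use the following condition.

**(H)** *There are finitely many disjoint basic sets whose union meets the limit set of every trajectory of (2).*

By Lemma 5 below, (H) holds in every 2×2 game with finitely many critical points and at least one negative stimulus.

Let $x$ have closed support $B$. A *control* is a measurable family $\nu=(\nu_s)_{0\le s\le t}$ of distributions on $B$. Its path from $x$ and its cost are given by

$$\dot x_s=\sum_d\nu_s(d)\,v_d(x_s),\qquad I(x,\nu)=\int_0^tH(\nu_s\mid\pi_{x_s})\,ds,$$

where $H$ is relative entropy. Following (2) costs nothing. For $G\subseteq\Theta_B$, let $c(x,G)$ be the infimum of the costs of controls, of any duration, whose path ends in $G$. Let $G^\delta$ be the open $\delta$-neighborhood of $G$ in $\Theta_B$.

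Fix a closed set $B$ that is not a trap. Let $K_1,\dots,K_r$ be the basic sets in (H) with support $B$, and let $K_0$ be the union of the faces $\Theta_{B'}$ over closed $B'\subsetneq B$. For $j\ge1$ and $k\ne j$, put

$$c_{jk}=\lim_{\delta\downarrow0}c(x,K_k^\delta),\qquad x\in K_j.$$

By Lemma 4, this is finite and independent of $x$. For $0\in S\subseteq\{0,\dots,r\}$, an *$S$-forest* is a directed graph on $\{0,\dots,r\}$ with no loops or cycles, one arrow out of each vertex outside $S$, and no other arrows. Let $W(S)$ be the least total cost $\sum c_{jk}$ of the arrows of an $S$-forest, and set

$$\Lambda_B=W(\{0\})-\min_{1\le k\le r}W(\{0,k\})\ \ge0.$$

Set $\Lambda_B=0$ if $r=0$ or if $B$ is a trap.

**Proposition 2.** *In any finite game satisfying (H),*

$$\lim_{l\to0}\ l\log\Big(1+\sup_x\mathrm E_x\tau\Big)=\max_{B\text{ closed}}\Lambda_B.$$

Consider now two players who can cooperate or defect. Player $i$ earns $\mathsf R_i$ from mutual cooperation, $\mathsf P_i$ from mutual defection, $\mathsf T_i$ as the only defector and $\mathsf S_i$ as the only cooperator. Suppose that

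$$\max(\mathsf S_i,\mathsf P_i)<A_i<\mathsf R_i,\qquad i=1,2.\tag{3}$$

This covers the Prisoner's Dilemma, Chicken and Stag Hunt, symmetric or not, with aspirations between the maximin and the reward. The only closed sets are $D$ and mutual cooperation, so $\tau$ is the time from which nobody ever defects. Put

$$a_i=\mathsf R_i-\max(\mathsf T_i,A_i),\qquad b_i=A_i-\mathsf S_i.$$

**Proposition 3.** *Assume (3).*

(i) *If $a_1,a_2>0$ and $a_1a_2>b_1b_2$, then $\sup_x\mathrm E_x\tau=O(l^{-2})$. If $a_1,a_2>0$ and $a_1a_2=b_1b_2$, then $\sup_x\mathrm E_x\tau\le e^{o(1/l)}$.*

(ii) *In all other cases, (2) has exactly one critical point besides the SRE, and the cost $V=c_{10}$ from this point to the SRE is positive. From every initial state $x$ other than the SRE, $l\log\mathrm E_x\tau\to V$, and $l\log\tau\to V$ in probability.*

(iii) *For $(\mathsf T,\mathsf R,\mathsf P,\mathsf S)=(4,3,1,0)$, $A_i=2$ and $l_i=l$,*

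$$V=\int_{(\sqrt3-1)/2}^1\theta(p)\,dp,$$

*where $\theta(p)$ is the positive root of*

$$\big(p^2+(1-p)^2\big)e^{\theta(1-p)/2}+2p(1-p)e^{-\theta p}=1.\tag{4}$$

The Prisoner's Dilemma and Chicken always fall under (ii), whereas the Stag Hunt can fall on either side of the threshold.

The game in (iii) is the running example of Izquierdo et al. (2007). Numerical quadrature gives $V\approx1.81$, so $e^{V/l}$ is already about $4\times10^{12}$ at $l=2^{-4}$. This accounts for the absence of lock-in in their simulations of slow learning.

## 6. Conclusions

When no payoff equals an aspiration, the signs of the stimuli determine the possible destinations of BM learning in every finite game. Their magnitudes govern the time scale, which is at most exponential in the inverse step sizes and can be that large.

Two limits of the analysis should be noted. The exact exponent in Proposition 2 requires (H). It also concerns lock-in only: for equilibration inside a trap with free players we have just the upper bound of Proposition 1.

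## Appendix A. Proofs

**Notation.** Inequalities between states are coordinatewise. Under slow learning, $g=\gamma/l$ is a constant. By (1),

$$\|f_d(x)_i-f_d(y)_i\|\le(1-\gamma_i)\|x_i-y_i\|,\qquad x\le2y\ \Rightarrow\ f_d(x)\le2f_d(y).\tag{A.1}$$

After $m$ consecutive outcomes in a trap, a locked player $i$ deviates with probability at most $(1-\gamma_i)^m$. In particular,

$$\operatorname{dist}(P_n,\Theta_{B_\infty})\le2N(1-\gamma)^{(n-\tau)^+}.\tag{A.2}$$

**Lemma 1.** *Consider a sequence of attempts, each made of $n$ preparatory steps followed by a test. A test either lasts forever or fails at some step, and after a failure the next attempt begins. Suppose that, given the past at the start of any attempt, its test lasts forever with probability at least $q>0$, and fails at its $(m+1)$th step with probability at most $N(1-\gamma)^m$ for each $m\ge0$. Then the starting time $\sigma$ of the successful test satisfies*

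$$\mathrm E\,e^{u\sigma}\le2,\qquad u=\frac{q}{4(n+11N/\gamma^2)}.$$

*In particular, if $\Pr_x\{\tau\le n\}\ge q$ for all $x$ in the face of a closed set, then $\mathrm E_xe^{u\tau}\le2$ and $\mathrm E_x\tau\le1/u$ on that face.*

**Proof.** Let $L$ be the length of an attempt if it fails, and $n$ otherwise. Since $u\le\gamma/2$, conditionally on the past,

$$\mathrm E\,e^{uL}\le e^{un}\Big(1+uN\sum_{m\ge0}(m+1)e^{\gamma(m+1)/2-\gamma m}\Big)\le e^{un}\Big(1+\frac{11uN}{\gamma^2}\Big)\le e^{q/4}\le1+\frac q2.$$

Split this expectation into the contribution $a$ of success and the contribution $b$ of failure. Since $a\ge q$, we have $a+2b\le2$. Induction on $k$ gives $\mathrm E[e^{u\sigma};\text{ success within }k\text{ attempts}]\le2$. Some attempt succeeds almost surely, so the first claim follows.

For the second, let the test last as long as all its outcomes lie in one trap. Then $\tau\le\sigma$. □

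**Lemma 2.** *If $x\le2y$ and $\alpha>1$, every measurable set $E$ of infinite outcome sequences satisfies*

$$\Pr\nolimits_x(E)^\alpha\le\exp\big(\alpha2^{\alpha-1}\|x-y\|/\gamma\big)\,\Pr\nolimits_y(E)^{\alpha-1}.$$

**Proof.** Let $x',y'$ be the states reached from $x,y$ by the same $n$ outcomes. By (A.1), $x'\le2y'$. So the likelihood ratio $M_n$ of the first $n$ outcomes under $\Pr_x$ relative to $\Pr_y$ is well defined.

For $z\in[0,2]$ we have $z^\alpha\le1+\alpha2^{\alpha-1}|z-1|$. The conditional $\Pr_y$-expectation of $M_{n+1}^\alpha$ is therefore $M_n^\alpha$ times

$$\prod_i\sum_{a:\,y'_{i,a}>0}y'_{i,a}\Big(\frac{x'_{i,a}}{y'_{i,a}}\Big)^\alpha\le\prod_i\big(1+\alpha2^{\alpha-1}\|x_i'-y_i'\|\big)\le\exp\big(\alpha2^{\alpha-1}(1-\gamma)^n\|x-y\|\big).$$

Hence $\mathrm E_yM_n^\alpha\le\exp(\alpha2^{\alpha-1}\|x-y\|/\gamma)$ for all $n$. Hölder's inequality proves the claim for events that depend on finitely many outcomes. The monotone class theorem extends it to all events. □

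**Lemma 3.** *Let $B$ be closed, let $Q$ be a compact set of states with support $B$, and let $t,\eta>0$.*

(a) *For small $l$, all $x\in Q$ and all $G\subseteq\Theta_B$,*

$$\Pr\nolimits_x\{P_n\in G\text{ for some }n\le t/l\}\le e^{-(c(x,G^\eta)-\eta)/l}.$$

(b) *Fix a control $\nu$ on $[0,t]$. For small $l$ and all $x\in Q$, the endpoint $x_t$ of its path from $x$ satisfies*

$$\Pr\nolimits_x\{\|P_{\lfloor t/l\rfloor}-x_t\|<\eta\}\ge e^{-(I(x,\nu)+\eta)/l}.$$

(c) *There is $\kappa>0$ such that, for small $l$ and all $x\in\Theta_B$, with probability at least $1-e^{-\kappa/l}$ the state $P_n$ is within $\eta$ of the solution of (2) at time $nl$ for all $n\le t/l$. Consequently, if a relatively open $U\subseteq\Theta_B$ meets every forward trajectory in $\Theta_B$, there are $t_0,\kappa_0>0$ such that, for small $l$, $U$ is visited within $t_0/l$ steps from any $x\in\Theta_B$ with probability at least $1-e^{-\kappa_0/l}$.*

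**Proof.** Coordinates decay at most exponentially. So all controlled paths from $Q$ up to time $t$, and all realizations up to step $t/l$, remain in a compact set of states with support $B$. On this set, $v_d(x)$ and $\log\pi_x(d)$ are bounded and Lipschitz for $d\in B$.

Fix $h>0$ and let $l\le h$. Cut a word $w\in B^n$, $n\le t/l$, into blocks of $\lceil h/l\rceil$ outcomes, the last possibly shorter. Give each outcome duration $l$, and let $\nu^w$ be the control that equals, during each block, the empirical distribution of that block.

Over one block, both the realization driven by $w$ and the path of $\nu^w$ make an Euler step for the field $\sum_d\nu^w(d)v_d$, up to an error $O(h^2)$. By Gronwall's inequality they stay within $O(h)$ of each other. Thus

$$-l\log\Pr\nolimits_x(w)=-\int_0^{nl}\sum_d\nu_s^w(d)\log\pi_{x_s}(d)\,ds+O(h).$$

By Stirling's formula, $l$ times the logarithm of the number of words with control $\nu^w$ is $-\int_0^{nl}\sum_d\nu^w_s(d)\log\nu^w_s(d)\,ds+o(1)$, as $l\to0$ with $h$ fixed. Together these words have probability

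$$\exp\big(-[I(x,\nu^w)+O(h)+o(1)]/l\big),$$

uniformly in $w$ and $x\in Q$.

For fixed $h$, the number of controls $\nu^w$ is polynomial in $1/l$. Summing over them, with $h$ small, proves (a). For (b), round the block averages of $\nu$ to empirical distributions. The resulting controls tend to $\nu$ in $L^1$ as $l\to0$ and then $h\to0$. Their paths and costs therefore converge, uniformly in $x\in Q$.

The first part of (c) is standard (cf. Benaïm and Weibull, 2003). The variables $P_{n+1}-P_n-lF(P_n)$ are martingale differences of size $O(l)$, so the maximal Azuma inequality and Gronwall's inequality apply. For the second part, compactness gives $t_0,\eta_0>0$ such that every trajectory passes, by time $t_0$, through a point whose $\eta_0$-neighborhood lies in $U$. □

**Lemma 4.** *Let $K$ be a basic set with support $B$. For every relatively open $G\subseteq\Theta_B$, the function $c(\cdot,G)$ is constant on $K$. If $K'\subseteq\Theta_B$ is nonempty and forward invariant under (2), and $x\in K$, then $\sup_{\delta>0}c(x,(K')^\delta)<\infty$.*

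**Proof.** Let $x\le2y$ both have support $B$, let $G$ be open, and let $\rho>\|x-y\|$. We claim that

$$c(y,G^\rho)\le2c(x,G)+4\|x-y\|/g.\tag{A.3}$$

Take a control on $[0,t]$ that leads from $x$ into $G$. Let $E$ be the set of words of length $\lfloor t/l\rfloor$ that lead from $x$ into $G$. By (A.1), these words lead from $y$ to within $\|x-y\|$ of $G$. Bound $\Pr_x(E)$ from below by Lemma 3(b) and $\Pr_y(E)$ from above by Lemma 3(a). Lemma 2 with $\alpha=2$ gives (A.3) on letting $l\to0$ and then $\eta\to0$.

Now let $y,z\in K$. The orbit that generates $K$ contains points $x$ arbitrarily near $y$. From each of them, (2) reaches every neighborhood of $z$ at no cost. By (A.3), every neighborhood of $z$ has cost zero from $y$. A control that leads from $z$ into $G$ does so from all nearby states, at nearly the same cost. Hence $c(y,G)\le c(z,G)$, and equality follows by symmetry.

For the last claim, take $z\in K'$ and $M\ge1$ with $z\le Mx$. Let $z_s$ solve (2) from $z$, and apply the control $\nu_s=\pi_{z_s}$ from $x$. Both paths solve the same affine equation, so $z_s\le Mx_s$ and $\|z_s-x_s\|\le2Ne^{-gs}$. The inequality $\log a\le a-1$ gives $H(\pi_{z_s}\mid\pi_{x_s})\le M\|z_s-x_s\|$. The total cost is at most $2NM/g$. □

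**Lemma 5.** *In a 2×2 game with at least one negative stimulus, every limit set of (2) contains a critical point.*

**Proof.** By the Poincaré–Bendixson theorem, it suffices to exclude periodic orbits. Supports never shrink along (2), and an edge of the square contains no periodic orbit. So a periodic orbit would be completely mixed.

Put $\xi_i=\log(x_{i,1}/x_{i,2})$. Writing player $i$'s action first and $j$ for her opponent, (2) becomes

$$\dot\xi_i=\omega_i\sum_bx_{j,b}\big[s_i^+(1,b)-s_i^+(2,b)-s_i^-(1,b)e^{\xi_i}+s_i^-(2,b)e^{-\xi_i}\big],$$

where $s^\pm=\max(\pm s,0)$. The divergence is negative on all of $\mathbb R^2$, so Bendixson's criterion applies. □

**Proof of Proposition 1.** For $a\in(0,1)$,

$$-\sum_{m\ge1}\log(1-a^m)=\sum_{k\ge1}\frac1{k(a^{-k}-1)}\le\frac{\pi^2}{6\log(1/a)}.$$

Therefore

$$\prod_i\prod_{m\ge1}\big(1-(1-\gamma_i)^m\big)\ge e^{-\pi^2\Gamma/6}.\tag{A.4}$$

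*Statement (i).* Let $B^0$ consist of one outcome in which each player uses an action of largest probability under $x$. For $k=0,\dots,N-1$, choose $d^k\in B^k$ and a product set $B^{k+1}$ as follows. If $B^k$ is closed, take any $d^k$ and put $B^{k+1}=B^k$. Otherwise, take a $d^k$ that dissatisfies a player $i$ with $B_i^k\ne D_i$, and replace $B^k_i$ by $D_i$.

Each player's set is enlarged at most once, so $B^N$ is closed. By induction, after $d^0,\dots,d^{k-1}$ every action in $B^k$ has probability at least $\beta^{k+1}$. Choose a trap $B\subseteq B^N$. Then

$$\Pr\nolimits_x\{d^N=d\}\ge\beta^{C_0}\quad\text{for every }d\in B,\qquad C_0=N(N+1)(N+2)/2.\tag{A.5}$$

The construction stays inside every closed set that contains $B^0$. So if $x$ lies in the face of a trap, $B$ is that trap.

Given $d^N\in B$, the probability that no locked player ever deviates is at least the product in (A.4). Lemma 1, with $n=N$ and $q=\beta^{C_0}e^{-\pi^2\Gamma/6}$, gives the moment bound, because $\beta\le\gamma/2\le1/2$.

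If the construction starts instead from the support of $x$, it ends at the smallest closed set containing that support. Each trap inside this set is then reached, and never left, with positive probability. Play never leaves this set, and all other traps are disjoint from it. This proves the claim about $h_B$.

If $B_\infty$ is a single outcome, (A.2) gives convergence to its SRE. Conversely, suppose $P_n\to y$ and take $d$ with $\pi_y(d)>0$. By the conditional Borel–Cantelli lemma, $d$ almost surely occurs infinitely often. So $d\in B_\infty$ and $f_d(y)=y$, that is, $y_i=\lambda_i(d)$ for all $i$. Since $y_{i,d_i}>0$, everyone is satisfied at $d$. Thus $B_\infty=\{d\}$.

*Statement (ii).* Couple two copies of the process, started at $x,y$ in the face of a trap $B$, by attempts as in Lemma 1. The copies run independently for $N+1$ preparatory steps. During the test, each player's two actions are maximally coupled, independently across players. The test fails when the two outcomes differ.

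By (A.1), after $m$ common outcomes player $i$'s two actions differ with probability at most $(1-\gamma_i)^m$. By (A.5), the last preparatory outcomes agree with probability at least $\beta^{2C_0}$. So Lemma 1 applies with $q=\beta^{2C_0}e^{-\pi^2\Gamma/6}$.

Choose $t=\beta^{-C_1}e^{\pi^2\Gamma/6}$, with $C_1$ depending only on $N$, so large that $t\ge1/\gamma$, $\mathrm E\,e^{\sigma/t}\le2$ and $\sup_x\mathrm E_xe^{\tau/t}\le2$. Then

$$|\mathrm E_x\varphi(P_n)-\mathrm E_y\varphi(P_n)|\le2N\,\mathrm E(1-\gamma)^{(n-\sigma)^+}\le4Ne^{-n/t}.$$

A stationary distribution $\mu_B$ exists because the chain is Feller and $\Theta_B$ is compact. The last bound shows that it is unique.

For arbitrary states $y,z$, use the maximal coupling from the start. The outcomes ever differ with probability at most $\|y-z\|/(2\gamma)$. Hence $y\mapsto\mathrm E_y\varphi(P_n)$ is $(1+N/\gamma)$-Lipschitz. For every state $y$ and trap $B$, it follows that

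$$\Big|\mathrm E_y\varphi(P_n)-\int\varphi\,d\mu_B\Big|\le4Ne^{-n/t}+(1+N/\gamma)\operatorname{dist}(y,\Theta_B).$$

Substitute $y=P_k$ and $B=B_\infty$, and take expectations under $\Pr_x$. By (A.2), the mean distance is at most $4Ne^{-k/t}$. So the error in (ii) at time $n+k$ is at most $4Ne^{-n/t}+4N(1+N/\gamma)e^{-k/t}$. Splitting the time in halves and enlarging the constant proves (ii).

*Statement (iii).* Give every player $m$ actions, aspiration $1/2$, payoff 1 at one outcome $d^*$, and payoff 0 elsewhere. All stimuli are $\pm1$, so $\Gamma=N/l$. The only trap is $\{d^*\}$. Put $\varepsilon=1/(m-1)$ and

$$\psi(y)=(1-\varepsilon)N\,\frac{\log(1/y)}{1-y},\qquad\Psi(y)=\int_{2\varepsilon}^y\psi.$$

Since $\int_0^1\log(1/y)/(1-y)\,dy=\pi^2/6$, we can fix $m>4$, independently of $N$, with $\Psi(1-\varepsilon)>cN$. Then fix $N$ with $(1-\varepsilon)^{\varepsilon N}+e^{-\varepsilon(1-\varepsilon)N}<1/2$.

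Start from uniform strategies, and let $y_0=\varepsilon$. Set $y_{n+1}=y_n+l(1-y_n)$ if $d^n=d^*$, and $y_{n+1}=y_n-l(y_n-\varepsilon)$ otherwise. By induction, each player gives $d_i^*$ probability at most $y_n$. So $d^*$ has conditional probability at most $y_n^N$.

Let $Z_n=e^{\Psi(y_n)/l}$, and note that $\psi\ge(1-\varepsilon)N$. If $y_n=y\in[2\varepsilon,1-\varepsilon]$, the conditional mean of $Z_{n+1}/Z_n$ is at most

$$(1+O(l))\big(y^Ne^{\psi(y)(1-y)}+e^{-\psi(y)(y-\varepsilon)}\big)\le(1+O(l))\big(y^{\varepsilon N}+e^{-\varepsilon(1-\varepsilon)N}\big)\le1$$

for small $l$. If $y_n<2\varepsilon$, then $Z_{n+1}\le C_2$ for a constant $C_2$ independent of $l$.

Let $\sigma$ be the first time that $y_n>1-\varepsilon$. Optional stopping gives $e^{\Psi(1-\varepsilon)/l}\le1+C_2\mathrm E\sigma$. Since $\sigma\le\tau+O(1/l)$, the claim follows. □

**Proof of Proposition 2.** We show by induction over closed sets $B$ that

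$$l\log\Big(1+\sup_{x\in\Theta_B}\mathrm E_x\tau\Big)\to\max\{\Lambda_{B'}:B'\subseteq B\text{ closed}\}.$$

On the face of a trap, $\tau=0$. So let $B$ be closed and not a trap, and let $\Lambda'$ be the maximum of $\Lambda_{B'}$ over closed $B'\subsetneq B$.

Fix $\varepsilon>0$. Choose $\alpha\ge2$ with $(c_{jk}+2\varepsilon)/(\alpha-1)\le\varepsilon$ for all $j,k$. Then choose $\delta\in(0,1)$ so small that:

- the sets $U_j=K_j^\delta$, $0\le j\le r$, are disjoint;
- $\alpha2^{\alpha-1}\delta/g\le\varepsilon$;
- $c(y,K_k^{3\delta})\ge c_{jk}-\varepsilon$ for $j\ge1$, $k\ne j$ and $y\in K_j$;
- $x\le2y$ and $y\le2x$ whenever $j\ge1$, $y\in K_j$, $x\in\Theta_B$ and $\|x-y\|<\delta$.

By (H), $U=\bigcup_jU_j$ meets every forward trajectory in $\Theta_B$. Below, $l$ is small, and the constants in $O(\varepsilon)$ depend only on $r$.

*Step 1: transition estimates.* Let $x\in U_j$, with $j\ge1$, and let $k\ne j$. Pick $y\in K_j$ with $\|x-y\|<\delta$.

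Fix any $t$. The outcome sequences that lead from $x$ into $U_k$ within $t/l$ steps lead from $y$ into $K_k^{2\delta}$. By Lemma 3(a), their $\Pr_y$-probability is at most $e^{-(c_{jk}-2\varepsilon)/l}$. Lemma 2 then gives

$$\Pr\nolimits_x\{P_n\in U_k\text{ for some }n\le t/l\}\le e^{-(c_{jk}-4\varepsilon)/l}.\tag{A.6}$$

For a lower bound, put $\delta'=(1-e^{-g})\delta/2$. From each $y\in K_j$, some control of cost less than $c_{jk}+\varepsilon$ and duration at least 2 leads into $K_k^{\delta'}$. Indeed, we can steer very near the forward invariant set $K_k$ and then follow (2) for two units of time. By continuity and compactness, finitely many controls serve all $y$, $j$ and $k$. Let $t_1\ge2$ bound their durations.

By Lemma 3(b), for some $n\in[1/l,t_1/l]$ the words of length $n$ that lead from $y$ into $K_k^{2\delta'}$ have $\Pr_y$-probability at least $e^{-(c_{jk}+2\varepsilon)/l}$. From $x$, these words end at distance less than $2\delta'+e^{-g}\delta=\delta$ from $K_k$. Lemma 2, with $x$ and $y$ exchanged, gives

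$$\Pr\nolimits_x\{P_n\in U_k\}\ge e^{-(c_{jk}+4\varepsilon)/l}.\tag{A.7}$$

*Step 2: an embedded chain.* Let $\sigma_0$ be the time of the first visit to $U$. Given $\sigma_m$, wait an independent number of steps, uniform on $\{1,\dots,\lfloor t_1/l\rfloor\}$. Let $\sigma_{m+1}$ be the first time in $U$ at or after the end of the wait. Then $Y_m=P_{\sigma_m}$ is a Markov chain on $U$.

Iterating Lemma 3(c) shows that $\sigma_0$ and the increments $\sigma_{m+1}-\sigma_m$ have conditional means $O(1/l)$. It also shows that, for $t$ large, an increment exceeds $t/l$ with probability at most $e^{-\max c_{jk}/l}$. With (A.6) and (A.7), the transition probabilities $p$ of $Y$ therefore satisfy

$$e^{-(c_{jk}+5\varepsilon)/l}\le p(x,U_k)\le e^{-(c_{jk}-5\varepsilon)/l}\qquad(x\in U_j,\ j\ge1,\ k\ne j).\tag{A.8}$$

Let $\zeta=\min\{m:Y_m\in U_0\}$. We claim that

$$1+\sup_{x\in U}\mathrm E_x\zeta=e^{(\Lambda_B+O(\varepsilon))/l}.\tag{A.9}$$

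This is trivial if $r=0$. Otherwise, for $j\ge1$ let $z_j^+$ and $z_j^-$ be the supremum and infimum of $\mathrm E_x\zeta$ over $U_j$. They are finite by (A.8). Take points of $U_j$ that approach these extremes and along which the vector $(p(x,U_k))_k$ converges. This yields transition probabilities $p^\pm_{jk}$ that obey the bounds in (A.8) and satisfy

$$z_j^+\le1+\sum_{k\ge1}p^+_{jk}z_k^+,\qquad z_j^-\ge1+\sum_{k\ge1}p^-_{jk}z_k^-.$$

Hence $z^+\le G^+\mathbf 1$ and $z^-\ge G^-\mathbf 1$, where $G^\pm=(\mathrm{Id}-(p^\pm_{jk})_{j,k\ge1})^{-1}$ counts expected visits before hitting 0. Since $0\le G^\pm_{jk}\le G^\pm_{kk}$, the largest entry of $G^\pm\mathbf 1$ lies between $\max_kG^\pm_{kk}$ and $r\max_kG^\pm_{kk}$.

We now use the matrix-tree theorem (see Pitman and Tang, 2018). For a stochastic matrix $p$, it states that the determinant of $\mathrm{Id}-p$, with the rows and columns in $S$ deleted, equals the sum $w(S)$, over $S$-forests, of the products of the $p_{jk}$ along their arrows. By Cramer's rule, $G_{kk}=w(\{0,k\})/w(\{0\})$. By (A.8), $w(S)=e^{-(W(S)+O(\varepsilon))/l}$ for both $p^+$ and $p^-$. This proves (A.9).

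*Step 3: lower bound.* The face of every trap in $B$ lies in $K_0$. By (A.2), $P_n\in U_0$ for all $n\ge\tau+O(1/l)$. Since $\sigma_m\ge m$,

$$\zeta\le\tau+O(1/l).\tag{A.10}$$

By (A.9) and the induction hypothesis, the lower limit is at least $\max(\Lambda_B-O(\varepsilon),\Lambda')$.

*Step 4: upper bound.* By (A.9) and the bound on the mean increments, $\mathrm E_x\sigma_\zeta\le e^{(\Lambda_B+O(\varepsilon))/l}$ on $\Theta_B$. So from any $x\in\Theta_B$, the process visits $U_0$ within $n_1=e^{(\Lambda_B+O(\varepsilon))/l}$ steps with probability at least $1/2$.

Let $y\in U_0$. It is within $\delta$ of $\Theta_{B'}$ for some closed $B'\subsetneq B$. Conditioning each $y_i$ on $B_i'$ gives a state $z\in\Theta_{B'}$ with $z\le2y$ and $\|z-y\|<\delta$. By the induction hypothesis, $\Pr_z\{\tau\le n_2\}\ge1/2$ for $n_2=\lceil e^{(\Lambda'+\varepsilon)/l}\rceil$.

The event $\{\tau\le n_2\}$ depends only on the outcome sequence. So Lemma 2 with $\alpha=2$ gives $\Pr_y\{\tau\le n_2\}\ge e^{-\varepsilon/l}/4$. By the strong Markov property,

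$$\Pr\nolimits_x\{\tau\le n_1+n_2\}\ge e^{-\varepsilon/l}/8\qquad\text{for all }x\in\Theta_B.$$

By Lemma 1, the upper limit is at most $\max(\Lambda_B,\Lambda')+O(\varepsilon)$. Let $\varepsilon\to0$ to complete the induction, and take $B=D$. □

**Proof of Proposition 3.** Let $x_i$ now denote player $i$'s probability of defecting, so that the SRE is $0$. Put $e_i=A_i-\mathsf P_i$ and $t_i=(A_i-\mathsf T_i)^+$. For suitable constants $\chi_i>0$, (2) reads

$$\dot x_i=\chi_i\Big\{x_j\big[b_i(1-x_i)^2-e_ix_i^2\big]-(1-x_j)\big[a_ix_i(1-x_i)+t_ix_i^2\big]\Big\}.$$

Critical points have closed support, so those other than $0$ are completely mixed. With $X_i=x_i/(1-x_i)$, they are the solutions of

$$X_j\,(b_i/X_i-e_iX_i)=a_i+t_iX_i,\qquad i=1,2.\tag{A.11}$$

We claim that any two distinct solutions of the $i$th equation satisfy $|\Delta\log X_i|<|\Delta\log X_j|$. Note that $a_i\le0$ forces $t_i=0$. If $a_i=0$, the equation fixes $X_i$ and the claim is clear. Otherwise the right side has constant sign, and the equation defines $\log X_j$ as a function of $\log X_i$ on an interval. Its derivative is

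$$\frac{t_iX_i}{a_i+t_iX_i}+\frac{b_i/X_i+e_iX_i}{b_i/X_i-e_iX_i},$$

which exceeds 1 if $a_i>0$ and is below $-1$ if $a_i<0$. This proves the claim. Applying it for $i=1$ and $i=2$ shows that (A.11) has at most one solution. By Lemma 5, (H) holds with the critical points as basic sets.

The Jacobian at $0$ is

$$\begin{pmatrix}-\chi_1a_1&\chi_1b_1\\ \chi_2b_2&-\chi_2a_2\end{pmatrix}.$$

Its largest eigenvalue $\rho$ is real and has a positive left eigenvector $w$. We have $\rho<0$ in the first case of (i), $\rho=0$ in the second, and $\rho>0$ in (ii). Put $L(x)=w\cdot x$, so that $w\cdot F=\rho L+O(L^2)$.

*Statement (i).* Multiplying the two equations (A.11) would give $b_1b_2>a_1a_2$. So $0$ is the only critical point, and Proposition 2 gives the bound $e^{o(1/l)}$.

If $\rho<0$, choose $r_0>0$ with $w\cdot F\le\rho L/2$ on $\{L\le r_0\}$. By Lemmas 5 and 3(c), the process enters $\{L<r_0/4\}$ within $O(1/l)$ steps with probability at least $1/2$. From then until it leaves $\{L\le r_0\}$, each step multiplies $L(P_n)$ by at most $1+\rho l/2$ in conditional mean.

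By the supermartingale inequality, the process ever leaves that set with probability at most $1/4$. The expected number of defections before leaving, and after a further $n$ steps, is $O(l^{-1}(1+\rho l/2)^n)$. Hence $\Pr_x\{\tau\le n'\}\ge1/4$ for all $x$, for some $n'=O(l^{-1}\log(1/l))$. Lemma 1 gives $\mathrm E_x\tau=O(l^{-2})$.

*Statement (ii).* Choose $r_0>0$ with $w\cdot F\ge\rho L/2$ on $\{L\le r_0\}$. Trajectories from $x\ne0$ then stay away from $0$. By Lemma 5, there is a second critical point $z$, and it belongs to the limit set of each such trajectory. Also $L(z)>r_0$.

We use the variational inequality

$$H(\nu\mid\pi)\ge\sum_d\nu(d)\phi(d)-\log\sum_d\pi(d)e^{\phi(d)},\tag{A.12}$$

which is an equality when $\nu$ is proportional to $\pi e^\phi$. On the strip $r_0/2\le L\le r_0$, a small enough $\theta>0$ satisfies $\sum_d\pi_x(d)e^{-\theta w\cdot v_d(x)}\le1$. There, (A.12) bounds the cost per unit time from below by $-\theta\dot L$. Any path from $z$ to a small neighborhood of $0$ crosses the strip, so $V\ge\theta r_0/2>0$.

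Since $\Lambda_D=V$, Proposition 2 and Markov's inequality give both upper bounds. For the lower bounds, use the notation of the preceding proof and fix $x\ne0$. By Lemma 3(c), at some fixed step the process is in $U_1$ with probability tending to 1. Start the embedded chain there. By (A.8), $\zeta\ge e^{(V-6\varepsilon)/l}$ with probability tending to 1. By (A.10), the lower bound in probability follows, and it implies the one for the mean.

*Statement (iii).* Suppose both players cooperate with probability $p$. Then both probabilities move with velocity $v_d=(1-p)/2$ if the actions agree, and $v_d=-p$ if they differ. So every control preserves the diagonal. The expected velocity is $(1-p)(1-2p-2p^2)/2$, and hence $z$ is the diagonal point $p_*=(\sqrt3-1)/2$.

For $p_*<p<1$, the left side of (4) is strictly convex and unbounded in $\theta$. At $\theta=0$ it equals 1 and has negative slope. So (4) has a unique positive root, at which the slope is positive. This root is smooth in $p$ and tends to 0 as $p\downarrow p_*$. It is bounded, because the first term in (4) is less than 1. Put $\theta(p)=0$ for $p\le p_*$.

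By (A.12) with $\phi(d)=\theta(p)v_d$, every control costs at least $\theta(p)\dot p$ per unit time. Hence $V\ge\int_{p_*}^1\theta$. Conversely, first move slightly above $p_*$ at arbitrarily small cost, and then use $\nu(d)=\pi_x(d)e^{\theta(p)v_d}$. This control attains equality in (A.12), and it has $\dot p>0$ on $(p_*,1)$ because the slope at the root is positive. It therefore reaches every neighborhood of the SRE, and $V\le\int_{p_*}^1\theta$. □

## References

Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P., 2025. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398.

Basu, K., Weibull, J.W., 1991. Strategy subsets closed under rational behavior. Econ. Letters 36, 141–146.

Benaïm, M., Weibull, J.W., 2003. Deterministic approximation of stochastic evolution in games. Econometrica 71, 873–903.

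Bendor, J., Mookherjee, D., Ray, D., 2001. Reinforcement learning in repeated interaction games. Adv. Theor. Econ. 1 (1), Article 3.

Börgers, T., Sarin, R., 1997. Learning through reinforcement and replicator dynamics. J. Econ. Theory 77, 1–14.

Bressaud, X., Fernández, R., Galves, A., 1999. Decay of correlations for non Hölderian dynamics. A coupling approach. Electron. J. Probab. 4, Paper 3.

Bush, R., Mosteller, F., 1955. Stochastic Models for Learning. Wiley, New York.

Cross, J.G., 1973. A stochastic learning model of economic behavior. Quart. J. Econ. 87, 239–266.

Faure, M., Schreiber, S.J., 2014. Quasi-stationary distributions for randomly perturbed dynamical systems. Ann. Appl. Probab. 24, 553–598.

Freidlin, M.I., Wentzell, A.D., 2012. Random Perturbations of Dynamical Systems, third ed. Springer, Berlin.

Harris, T.E., 1955. On chains of infinite order. Pacific J. Math. 5, 707–724.

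Izquierdo, L.R., Izquierdo, S.S., Gotts, N.M., Polhill, J.G., 2007. Transient and asymptotic dynamics of reinforcement learning in games. Games Econ. Behav. 61, 259–276.

Izquierdo, S.S., Izquierdo, L.R., Gotts, N.M., 2008. Reinforcement learning dynamics in social dilemmas. J. Artif. Soc. Soc. Simul. 11 (2), 1.

Macy, M.W., Flache, A., 2002. Learning dynamics in social dilemmas. Proc. Natl. Acad. Sci. USA 99, 7229–7236.

Marmet, B., 2013. Quasi-stationary distributions for stochastic approximation algorithms with constant step size. arXiv:1303.7081.

Narendra, K.S., Thathachar, M.A.L., 1989. Learning Automata: An Introduction. Prentice Hall, Englewood Cliffs.

Norman, M.F., 1968. Some convergence theorems for stochastic learning models with distance diminishing operators. J. Math. Psychol. 5, 61–101.

Norman, M.F., 1972. Markov Processes and Learning Models. Academic Press, New York.

Pitman, J., Tang, W., 2018. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. Bernoulli 24, 1942–1972.

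Realpe-Gomez, J., Szczesny, B., Dall'Asta, L., Galla, T., 2011. Fixation and escape times in stochastic game learning. arXiv:1102.0876.

Wang, F.-Y., 1997. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields 109, 417–424.
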